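\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\title{Stable Reinforcement Learning with Unbounded State Space:\\
A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stability theorem of Shah, Xie and Xu for reinforcement learning
on an unbounded state space. It says that Boltzmann action selection, driven by
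a sparse sampling oracle, is stable when the optimal policy has a Lyapunov
function and a positive action gap. We give a short, self-contained proof for
the same policy, hypotheses and constants. The idea is to average over the
simulations first. A variance computation bounds the mean error of the oracle.
One inequality then shows that the averaged policy is a mixture with most of its
weight on the optimal policy, and such a mixture inherits negative drift. The
proof needs no concentration inequality for the oracle, no union bound over its
tree and no total variation estimate.
\end{abstract}

\section{Introduction}

We study the control of a Markov decision process (MDP) whose state space is
unbounded and whose dynamics are available only through a simulator. Queueing
networks are the standard example, and the first task there is to keep the state
from escaping to infinity. Shah, Xie and Xu~\cite{sxx} formalized this as
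\emph{stability}. Their main theorem \cite[Theorem~1]{sxx} establishes it for a
policy that estimates the optimal action values at the current state by sparse
sampling~\cite{kmn} and then draws an action from a Boltzmann distribution. This
paper gives a simpler proof of that theorem.

\head{A motivating example.}
Suppose that a good scheduling rule lowers the workload of a congested system by
$\alpha$ per slot on average, and that no decision can raise it by more than
$\nu$. Consider a scheduler that tosses a coin in each slot. With probability
$1-\kappa$ it follows the good rule, and otherwise it acts arbitrarily. Its
drift is at most $-(1-\kappa)\alpha+\kappa\nu$, which is negative for small
$\kappa$. We show that the policy of~\cite{sxx} has exactly the law of such a
scheduler.

\head{Shortcuts that do not work.}
It is not enough to show that the chosen action is usually optimal. Drift is
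assumed only for the policy that breaks ties uniformly, so we need each optimal
action to receive nearly its full share of probability. Nor can one simply take
expectations in the usual pathwise error recursion for sparse sampling. The
expectation does not pass through the maximum over actions, and replacing that
maximum by a sum multiplies the error by the number of actions at every level.

\head{Our contributions.}
Two observations remove these obstacles. Table~\ref{tab} shows what they replace.

\medskip
{\em Mean Error of the Oracle.} We center each estimate at its own expectation.
The error inherited from lower levels then becomes a deterministic bias, which
passes through the maximum at no cost. The rest is the fluctuation of an average
of independent bounded variables, and its variance suffices.

\medskip
{\em A Lower Bound on the Policy.} We bound the probability of each optimal
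action from below by an affine function of the oracle error. The bound holds for
every outcome of the simulations, so it can be averaged without separating
successful runs from failed ones. The result is the mixture in the example.

\medskip
A classical drift argument, given in full, finishes the proof. For completeness
we also derive the two companion theorems of~\cite{sxx}, on a grid oracle and on
adaptive tuning. The additional steps for those two follow~\cite{sxx}.

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:1}.}\label{tab}
\medskip
\begin{tabular}{l|p{0.47\textwidth}|p{0.32\textwidth}}
\toprule
Step & Proof in~\cite{sxx} & This paper\\
\midrule
Oracle & Quoted from~\cite{kmn}, which uses Chernoff bounds and a union bound
over the tree & One bias and variance recursion\\
\hline
Policy & Two total variation estimates, through an intermediate Boltzmann policy
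& One pointwise lower bound\\
\hline
Drift & Split by the sign of the policy error and by success of the oracle
& Immediate for a mixture\\
\hline
Stability & Exponential moment; stopped exponential supermartingale
& Exponential moment; telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

\head{Related work.}
The theorem, the policy and the plan of transferring drift from the optimal
policy are due to~\cite{sxx}, whose proof is the only earlier one we know. Our
tools are individually familiar. Separating bias from variance is common in
nested Monte Carlo~\cite{gvm,bjkk,cost}, the multiplicative bound on Boltzmann
weights underlies the exponential mechanism~\cite{mt}, and the drift argument
goes back to Foster~\cite{foster} and Hajek~\cite{hajek}. What we add is the
observation that the entire proof can be carried out in expectation.
Appendix~\ref{app:related} gives further detail.

\head{Organization.}
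Section~\ref{sec:setup} fixes the model. Section~\ref{sec:policy} describes the
policies and states the theorems. The complete proof of the main theorem is in
Appendix~\ref{app:1}, and Appendices~\ref{app:2} and~\ref{app:3} treat the
companions.

\section{Setup and Problem Statement}\label{sec:setup}

The model, the definition and the conditions are those of~\cite{sxx}. All sets,
functions and kernels are assumed measurable.

\subsection{Markov Decision Process}

The MDP has state space $\mS$, action space $\mA$, transition kernel
$p(\cdot|s,a)$, reward function $R(s,a)\in[0,R_{\max}]$ and discount factor
$\gamma\in(0,1)$. A simulator supplies independent draws from $p(\cdot|s,a)$.

\begin{condition}\label{c:1}
The set $\mS\subseteq\R^d$ is unbounded, and $m\triangleq|\mA|$ is finite.
\end{condition}

Put $\Vm=R_{\max}/(1-\gamma)$. The optimal value functions take values in
$[0,\Vm]$ and satisfy
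\begin{equation}\label{eq:bellman}
Q^*(s,a)=R(s,a)+\gamma\,\E_{s'\sim p(\cdot|s,a)}V^*(s'),
\qquad V^*(s)=\max_a Q^*(s,a).
\end{equation}
Let $\mA^*(s)$ be the set of maximizing actions, and let the optimal policy
$\pi^*(\cdot|s)$ be uniform on $\mA^*(s)$. A standing assumption of~\cite{sxx},
which we keep, is that the action gap is positive:
\[
\Dm\triangleq\inf\{V^*(s)-Q^*(s,a): s\in\mS,\ a\notin\mA^*(s)\}>0 .
\]
We write $Q(s)$ for the vector $(Q(s,a))_{a\in\mA}$.

\subsection{Stability}

\begin{defn}[Stability]\label{def}
A policy is stable if every $\theta\in(0,1)$ admits a bounded set
$\mS(\theta)\subset\mS$ for which the state process $(s_t)$ has the following
two properties, for all $s\in\mS$.
\begin{enumerate}
\item Boundedness:
$\limsup_{t\to\infty}\PP(s_t\notin\mS(\theta)\mid s_0=s)\le\theta$.
\item Recurrence:
$\sup_{t\ge0}\E\big[\inf\{k\ge0:s_{t+k}\in\mS(\theta)\}\mid s_t=s\big]<\infty$.
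\end{enumerate}
\end{defn}

\begin{condition}\label{c:2}
There are a function $L:\mS\to\R_+$ with bounded sublevel sets and constants
$\nu,\nu',B,\alpha>0$ with the following properties.
\begin{enumerate}
\item From any state and under any action, $|L(s_{t+1})-L(s_t)|\le\nu$ and
$\|s_{t+1}-s_t\|_2\le\nu'$ almost surely.
\item Under $\pi^*$, we have $\E[L(s_{t+1})-L(s_t)\mid s_t=s]\le-\alpha$
whenever $L(s)>B$.
\end{enumerate}
\end{condition}

Since $\mS$ is unbounded, some state has $L(s)>B$. Comparing the two properties
at that state gives $\alpha\le\nu$.

\section{Online Stable Policy}\label{sec:policy}

\subsection{The Sparse Sampling Policy}

\noindent{\bf Overview of policy.}
At the current state $s$, the policy calls an oracle with fresh randomness and
receives an estimate $\hQ(s)$ of $Q^*(s)$. It then draws its action from
\[
\hat\pi(a|s)=\frac{e^{\hQ(s,a)/\tau}}{\sum_{a'}e^{\hQ(s,a')/\tau}},
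\]
where $\tau>0$ is the temperature. The state process is therefore the
time-homogeneous Markov chain induced by the \emph{averaged policy}
$\pi(a|s)\triangleq\E\,\hat\pi(a|s)$, where the expectation is over the
simulations.

\head{Sparse sampling oracle.}
The oracle of~\cite{kmn} has an integer depth $H$ and an integer width $C\ge1$.
We describe its tree recursively, indexing by the number of levels that remain.
Set $\hQ_0\equiv0$. To compute $\hQ_{h+1}(s)$, draw independent successors
$s_{a,1},\dots,s_{a,C}\sim p(\cdot|s,a)$ for each action $a$, and return
\begin{equation}\label{eq:oracle}
\hQ_{h+1}(s,a)=R(s,a)+\frac{\gamma}{C}\sum_{i=1}^{C}\max_{a'}\hQ_h(s_{a,i},a').
\end{equation}
Each vector $\hQ_h(s_{a,i})$ comes from its own independent recursive call. The
output is $\hQ(s)=\hQ_H(s)$. By induction, all estimates lie in $[0,\Vm]$.

\begin{lem}[Oracle Guarantee in Mean]\label{lem:oracle}
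For every $s\in\mS$,
\[
\E\|\hQ_H(s)-Q^*(s)\|_\infty
\le\Vm\Big(\gamma^H+\frac{\gamma}{1-\gamma}\sqrt{\frac mC}\,\Big).
\]
\end{lem}

\subsubsection{Stability Guarantees}

The parameters in~\cite{sxx} are expressed through
\begin{equation}\label{eq:par}
\delta=\tau^2,\qquad H=\lceil\log_\gamma\delta\rceil,\qquad
C_0=\frac{\gamma^2}{(1-\gamma)^2\delta^2}.
\end{equation}

\begin{thm}[Shah, Xie and Xu]\label{thm:1}
Assume Conditions~\ref{c:1} and~\ref{c:2}, and let
\begin{equation}\label{eq:tau}
0<\tau\le\tau(\alpha)\triangleq\min\bigg\{\sqrt{\frac{\alpha}{24\nu}},\
\frac1{8\Vm},\ \frac{\alpha}{48\Vm m^2\nu},\
\frac{\Dm}{\ln(24\nu m/\alpha)}\bigg\}.
\end{equation}
Define $\delta,H,C_0$ by~\eqref{eq:par}, and let $C$ be a positive integer with
\begin{equation}\label{eq:C}
C\ge2C_0\big(2H\log(2C_0mH)+\log(2/\delta)\big).
\end{equation}
Then the sparse sampling policy is stable.
\end{thm}

The proof uses~\eqref{eq:C} only through its consequence $C\ge C_0$. Thus the
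logarithmic factor in the width can be dropped.

\subsection{The Sample Efficient Policy}

\begin{condition}\label{c:3}
The state space is $\R^d$, and $V^*$ is $\zeta$-Lipschitz in the Euclidean norm.
\end{condition}

\noindent{\bf Grid oracle.}
The second oracle of~\cite{sxx} changes~\eqref{eq:oracle} in two ways. It rounds
each sampled successor to a nearest point of $w\mathbb{Z}^d$, and it reuses the
successors already drawn at a state when that state reappears in the tree. Set
\[
w=\frac{\delta\Vm(1-\gamma)}{2\zeta\gamma\sqrt d},\qquad
N=1+\big(2H(\nu'/w+1)+1\big)^d .
\]

\begin{thm}[Shah, Xie and Xu]\label{thm:2}
Assume Conditions~\ref{c:1}--\ref{c:3}, \eqref{eq:par} and~\eqref{eq:tau}. If
$C\ge2C_0\ln(2mN)$, then the policy that uses the grid oracle is stable. It
draws at most $mCN$ samples per step.
\end{thm}

For the least such $C$, the sample count is
$O(\delta^{-d-2}\log^{d+1}(1/\delta))$ as $\delta\to0$, as in~\cite{sxx}.

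\subsection{Tuning the Policy Parameter}

\begin{condition}\label{c:4}
There are $c_1>0$ and $c_2\in\R$ with $L(s)\ge c_1\|s\|_2+c_2$ on $\mS$.
\end{condition}

\noindent{\bf Adaptive rule.}
When $\tau(\alpha)$ is unknown, the rule of~\cite{sxx} starts from $\delta_0=1$.
At time $t$ it runs one of the policies above with $\tau=\sqrt{\delta_t}$ and
the corresponding oracle parameters. It sets $\delta_{t+1}=\delta_t/2$ if
$t\ge1$ and $\|s_t\|_2\ge\log^2t$, and $\delta_{t+1}=\delta_t$ otherwise.

\begin{thm}[Shah, Xie and Xu]\label{thm:3}
Assume Conditions~\ref{c:1}, \ref{c:2} and~\ref{c:4}, and also
Condition~\ref{c:3} if the grid oracle is used. Almost surely, $\delta_t$ is
halved only finitely often. In particular, $\inf_t\delta_t>0$ and
$\limsup_t\|s_t\|_2/\log^2t\le1$.
\end{thm}

If the final value of $\delta_t$ is at most $\tau(\alpha)^2$, then the rule has
settled on a policy that is stable by Theorem~\ref{thm:1} or~\ref{thm:2}.

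\section{Conclusion}

The controlled system depends on the planner only through the law of its action.
For this reason a bound on the mean planning error is enough for stability, and
for sparse sampling that bound is a variance computation.
Lemmas~\ref{lem:policy} and~\ref{lem:drift} below do not depend on how the
estimates are produced, so they apply to any planner whose mean error is
uniformly small.

\appendix

\section{Related Work}\label{app:related}

The analyses of sparse sampling in~\cite{kmn} and \cite[Appendix~F]{jonsson}
construct an event on which the estimates throughout the tree are accurate.
Another line of work studies nested simulation through moments. Broadie and
Glasserman~\cite{bg} do so for random trees in optimal stopping, and Grill,
Valko and Munos~\cite{gvm} control bias and variance separately in an adaptive
planner. Closest to Lemma~\ref{lem:oracle} are the mean square recursions for
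multilevel estimators in~\cite{bjkk} and \cite[Appendix~A.2]{cost}. The latter
also bounds a maximum over actions by a sum of squares. Lemma~\ref{lem:oracle}
is an elementary single-level instance of this method.

Later work on stability in unbounded state spaces addresses other questions.
Pavse et al.~\cite{pavse} study how to make online deep reinforcement learning
stable. Lu and Chen~\cite{lc} obtain sample complexity bounds when a Lyapunov
function and a stabilizing policy are known. The policy considered here is given
neither.

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

Besides Lemma~\ref{lem:oracle} we need two facts. A small mean error makes the
averaged policy dominate most of $\pi^*$, and this domination implies stability.
All three lemmas are proved below.

\begin{lem}\label{lem:policy}
If $\E\|\hQ(s)-Q^*(s)\|_\infty\le\epsilon$, then for every action $a$,
\[
\pi(a|s)\ge\big(1-2\epsilon/\tau-me^{-\Dm/\tau}\big)\,\pi^*(a|s).
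\]
\end{lem}

\begin{lem}\label{lem:drift}
Assume Conditions~\ref{c:1} and~\ref{c:2}, and let
$0<\kappa<\alpha/(\alpha+\nu)$. Every stationary policy $\pi$ with
$\pi\ge(1-\kappa)\pi^*$ pointwise is stable.
\end{lem}

We check the constants. Since $\alpha\le\nu$, we have $\delta\le1/24$ and
$H\ge1$. Moreover $C\ge C_0$: if $C_0\le1$ this holds because $C\ge1$, and
otherwise the factor multiplying $2C_0$ in~\eqref{eq:C} exceeds $1$. As
$\gamma^H\le\delta$, Lemma~\ref{lem:oracle} bounds the mean error by
$(1+\sqrt m)\Vm\delta$, and hence by
\begin{equation}\label{eq:eps}
\epsilon\triangleq2\sqrt m\,\Vm\tau^2 .
\end{equation}
The last two entries of~\eqref{eq:tau} give
\[
\frac{2\epsilon}{\tau}+me^{-\Dm/\tau}
=4\sqrt m\,\Vm\tau+me^{-\Dm/\tau}
\le\frac{\alpha}{12\nu}+\frac{\alpha}{24\nu}
=\frac{\alpha}{8\nu}<\frac{\alpha}{\alpha+\nu}.
\]
Lemmas~\ref{lem:policy} and~\ref{lem:drift}, with $\kappa=\alpha/(8\nu)$, now
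prove the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Let $e_h=\sup_s\E\|\hQ_h(s)-Q^*(s)\|_\infty$, so that $e_0\le\Vm$. Fix $s$ and
consider the deterministic vector $\mu=\E\,\hQ_{h+1}(s)$. By~\eqref{eq:bellman}
and~\eqref{eq:oracle}, for each $a$,
\[
|\mu(a)-Q^*(s,a)|
=\gamma\,\Big|\E\Big[\max_{a'}\hQ_h(s_{a,1},a')-\max_{a'}Q^*(s_{a,1},a')\Big]\Big|
\le\gamma e_h .
\]
The $C$ summands in~\eqref{eq:oracle} are independent and lie in $[0,\Vm]$, so
$\hQ_{h+1}(s,a)$ has variance at most $\gamma^2\Vm^2/C$. From
$\|\cdot\|_\infty\le\|\cdot\|_2$ and Jensen's inequality,
\[
\E\|\hQ_{h+1}(s)-\mu\|_\infty
\le\Big(\sum_a\operatorname{Var}\hQ_{h+1}(s,a)\Big)^{1/2}
\le\gamma\Vm\sqrt{m/C}.
\]
Thus $e_{h+1}\le\gamma e_h+\gamma\Vm\sqrt{m/C}$, and iterating gives the
lemma.\qed

\subsection{Proof of Lemma~\ref{lem:policy}}

Only $a\in\mA^*(s)$ needs an argument, since otherwise $\pi^*(a|s)=0$. Put
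$Z=\|\hQ(s)-Q^*(s)\|_\infty$, $k=|\mA^*(s)|$ and $u=me^{-\Dm/\tau}$. The
difference $\hQ(s,a')-\hQ(s,a)$ is at most $2Z$ for the $k$ optimal actions
$a'$, and at most $2Z-\Dm$ for the others. Hence
\[
\frac1{\hat\pi(a|s)}=\sum_{a'}e^{(\hQ(s,a')-\hQ(s,a))/\tau}
\le e^{2Z/\tau}(k+u)\le k\,e^{2Z/\tau+u}.
\]
Since $e^{-x}\ge1-x$, this gives $\hat\pi(a|s)\ge(1-2Z/\tau-u)/k$. Take
expectations and recall that $\pi^*(a|s)=1/k$.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}

The hypothesis says that $\pi=(1-\kappa)\pi^*+\kappa\pi'$ for some policy
$\pi'$. Start the chain at $s_0=s$, write $X_t=L(s_{t+1})-L(s_t)$, and let
$\E_t$ denote expectation given $s_0,\dots,s_t$. By Condition~\ref{c:2},
$|X_t|\le\nu$, and
\begin{equation}\label{eq:drift}
\E_tX_t\le-\beta\quad\text{on }\{L(s_t)>B\},\qquad
\text{where }\beta\triangleq(1-\kappa)\alpha-\kappa\nu\in(0,\nu].
\end{equation}

\head{Boundedness.}
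Following Hajek~\cite{hajek}, we bound an exponential moment. Let
$\eta=\beta/(2\nu^2)$ and $\rho=1-\beta^2/(4\nu^2)\in(0,1)$. Since
$e^x\le1+x+x^2$ for $|x|\le1$, on $\{L(s_t)>B\}$ we have
$\E_te^{\eta X_t}\le1-\eta\beta+\eta^2\nu^2=\rho$. On the complement,
$L(s_{t+1})\le B+\nu$. In both cases
$\E_te^{\eta L(s_{t+1})}\le\rho\,e^{\eta L(s_t)}+e^{\eta(B+\nu)}$, and so
\begin{equation}\label{eq:moment}
\E e^{\eta L(s_t)}\le\rho^te^{\eta L(s)}+M,\qquad
M\triangleq\frac{e^{\eta(B+\nu)}}{1-\rho}.
\end{equation}
Choose $\ell\ge B$ with $Me^{-\eta\ell}\le\theta$. The set
$\mS(\theta)=\{L\le\ell\}$ is bounded and does not depend on $s$. By Markov's
inequality, $\limsup_t\PP(s_t\notin\mS(\theta))\le\theta$.

\head{Recurrence.}
Following Foster~\cite{foster}, we sum the drift up to
$T=\inf\{t\ge0:s_t\in\mS(\theta)\}$. The event $\{T>t\}$ is determined by
$s_0,\dots,s_t$ and implies $L(s_t)>B$. By~\eqref{eq:drift},
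\[
0\le\E L(s_{\min(T,n)})
=L(s)+\sum_{t<n}\E\big[X_t\mathbf 1_{\{T>t\}}\big]
\le L(s)-\beta\,\E\min(T,n).
\]
Letting $n\to\infty$ gives $\E T\le L(s)/\beta$. The chain is time-homogeneous,
so the same bound holds from every starting time.\qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

Appendix~\ref{app:1} used the oracle only through the mean error
bound~\eqref{eq:eps}, so it suffices to prove that bound for the grid oracle.
Reusing samples destroys the independence behind Lemma~\ref{lem:oracle}. Here we
therefore take expectations in the argument of~\cite{sxx}.

A transition followed by rounding changes each coordinate by at most $\nu'+w$.
Hence every node of the tree rooted at $s$ lies in the set $G$ formed by $s$ and
the grid points within $\ell_\infty$-distance $H(\nu'+w)$ of $s$. We have
$|G|\le N$, which gives the sample count.

Drawing $C$ successors for every pair in $G\times\mA$ in advance does not change
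the law of the output. For each pair, consider the absolute deviation of the
sample average of $V^*$, before rounding, from its expectation. Let $Y$ be the
largest of these deviations. We use Hoeffding's maximal inequality
\cite[Lemma~2.2 and Section~2.5]{blm}: among $n$ averages, each of $C$
independent variables in $[0,\Vm]$, the largest absolute deviation from the mean
has expectation at most $\Vm\sqrt{\ln(2n)/(2C)}$. With $n\le mN$, this gives
\[
\E Y\le\frac{\Vm}{2\sqrt{C_0}}=\frac{\delta\Vm(1-\gamma)}{2\gamma}\triangleq r .
\]
Rounding changes $V^*$ by at most $\zeta w\sqrt d=r$. Let $z_h$ be the largest
value of $\|\hQ_h(x)-Q^*(x)\|_\infty$ over the nodes $x$ with $h$ levels
remaining. Then $z_0\le\Vm$, and~\eqref{eq:bellman} gives
$z_{h+1}\le\gamma(z_h+r+Y)$. Therefore
\[
\E z_H\le\gamma^H\Vm+\frac{2\gamma r}{1-\gamma}\le2\Vm\delta\le\epsilon,
\]
as required.\qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

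On the event that $\delta_n>\tau(\alpha)^2$ for all $n$, there are only finitely
many halvings. It remains to treat the event $\{\delta_n\le\tau(\alpha)^2\}$ for
each fixed $n$. Condition on a history $s_0,\dots,s_n$ in this event.

For $t\ge n$, the parameter $\delta_t$ is determined by the past states and is
at most $\tau(\alpha)^2$. By Appendix~\ref{app:1} or~\ref{app:2}, the law of the
action given $s_0,\dots,s_t$ dominates $(1-\kappa)\pi^*(\cdot|s_t)$, with
$\kappa=\alpha/(8\nu)$. The derivation of~\eqref{eq:drift}
and~\eqref{eq:moment} used nothing else about the policy, so
$\E_ne^{\eta L(s_t)}\le e^{\eta L(s_n)}+M$ for all $t\ge n$. By
Condition~\ref{c:4} and Markov's inequality, for $t>n$,
\[
\PP\big(\|s_t\|_2\ge\log^2t\mid s_0,\dots,s_n\big)
\le\big(e^{\eta L(s_n)}+M\big)\,e^{-\eta(c_1\log^2t+c_2)}.
\]
These bounds are summable in $t$. By the Borel--Cantelli lemma, there are almost
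surely only finitely many halvings.\qed

\end{document}
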